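# Asymptotically minimax independent component analysis for sources with arbitrary tails

Claude

*Autonomous unpublished manuscript*

We study the independent component analysis model under no assumption other than identifiability. We construct a single estimator for which the contamination of each recovered component by source $j$ is of order at most $1/N_j$, where $N_j$ is the Euclidean norm of the centred sample from that source. This rate is $n^{-1/2}$ under finite variance and $n^{-1/\alpha}$ under tail index $\alpha<2$. For sources with finite Fisher information and arbitrary tails, the estimator is locally asymptotically minimax with the exact constant, even against procedures that know the source laws up to location. The associated density estimator has the one-dimensional rate for every smoothness $s\ge1/2$, without moment conditions.

*Keywords:* adaptive estimation; heavy tails; independent component analysis; local asymptotic minimaxity; Pitman estimator

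## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of a random vector in $\mathbb R^d$, $d\ge2$, and that for an unknown invertible matrix $B=(\beta_1,\dots,\beta_d)$ with columns of unit length the vectors
$$U_t=(U_{t1},\dots,U_{td})^{\mathrm T}=B^{\mathrm T}X_t \tag{1}$$
have independent coordinates. This is the model of independent component analysis (ICA). The coordinates are called sources, and their laws are unknown. When they have densities $p_1,\dots,p_d$, the density of $X_t$ is
$$p(x)=|\det B|\prod_{j=1}^d p_j(x^{\mathrm T}\beta_j). \tag{2}$$
The directions $\beta_j$ are identified, up to order and sign, if no source is constant and at most one is Gaussian (Comon 1994).

Samarov and Tsybakov (2004) estimated the directions at rate $n^{-1/2}$, and $p(x)$ at the one-dimensional nonparametric rate. They required smoothness greater than $d+3$, at least four moments, and simple eigenvalues of two matrix functionals of $p$. Chen and Bickel (2005) obtained consistency under identifiability alone, and root-$n$ consistency under further mild conditions. Chen and Bickel (2006) attained the semiparametric information bound, assuming finite variances, finite Fisher information and additional regularity of the scores. Other efficiency results are due to Ilmonen and Paindaveine (2011), Hallin and Mehta (2015) and Starck (2025). For recent work on rates and limit laws, see Auddy and Yuan (2023), Jha *et al.* (2026) and Martinoli *et al.* (2026).

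These optimality results concern sources with finite variance. Without that assumption there are consistency theorems (Chen and Bickel 2005; Davis and Ng 2023) and polynomial-time algorithms (Anderson *et al.* 2015). Closest to our subject, Shereshevski *et al.* (2001) showed that for symmetric heavy-tailed sources the optimal error must decrease faster than $n^{-1/2}$. To our knowledge, neither the best possible risk for general tails nor an estimator attaining it has been given.

This paper provides both. Write an estimated direction as
$$\hat\beta_i\ \propto\ \beta_i+\sum_{j\ne i}e_{ij}\beta_j ,$$
so that $e_{ij}$ is the amount of source $j$ left in the $i$th recovered component. Put
$$N_j^2=\sum_{t=1}^n(U_{tj}-\bar U_j)^2,\qquad z_{tj}=(U_{tj}-\bar U_j)/N_j,$$
where $\bar U_j$ is the sample mean. Our estimator satisfies $N_je_{ij}=O_p(1)$ in every identifiable model. If source $i$ has finite Fisher information, the risk of $N_je_{ij}$ is asymptotically the smallest possible. In particular, if source $j$ has infinite variance, the estimator is equivalent to the Pitman estimator of an oracle who knows $p_i$ and observes all the sources other than the $i$th. No regular variation or domain of attraction condition is used. As by-products we recover the usual efficiency bound without additional regularity conditions, and we extend the density theorem of Samarov and Tsybakov.

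The estimator is defined in Section 2. Its asymptotic behaviour and optimality are the subject of Section 3, and Section 4 treats the density. The lemmas are proved in the Appendix.

## 2. The method of estimation

Fix an even loss $\ell$ with $\ell(0)=0$ whose derivative is continuous, strictly increasing and bounded by 1, for example $\ell=\log\cosh$. For a probability measure $\Pi$ on $\mathbb R$, let $\mu(\Pi)$ be the unique solution $a$ of $\int\ell'(x-a)\Pi(dx)=0$. It minimizes $\int\{\ell(x-a)-\ell(x)\}\Pi(dx)$. The functional $\mu$ is weakly continuous and commutes with shifts and reflections.

To explain the idea, suppose that $p_i$ and the other sources were known. Removing source $j$ from component $i$ would then be a regression problem with responses $U_{ti}+\theta z_{tj}$. The estimator $\theta^*$ of Pitman (1939), which is the Bayes rule for a flat prior, has error $\theta-\theta^*=\mu(\Pi_{ij})$, where
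$$\Pi_{ij}(dx)\propto Z(x)\,dx,\qquad Z(x)=\prod_{t=1}^n\frac{p_i(U_{ti}+xz_{tj})}{p_i(U_{ti})}. \tag{3}$$
(If $N_j=0$, an event of vanishing probability, put $z_{tj}=0$ and let $\Pi_{ij}$ be the unit mass at 0.)

Under heavy tails a few of the $z_{tj}$ may stay of order one. Then $\log Z$ need not be approximately quadratic, and we have to estimate the whole function $Z$ instead of taking a Newton step. This requires a preliminary estimator that is already accurate on the scale $1/N_j$. It also requires a correction, because the estimated regressor contains a small multiple of source $i$.

**Step 1.** Let $P_n$ be the empirical measure. Choose $\tilde W$ to minimize
$$D_n(W)=\sup_{y\in\mathbb R^d}\Big|P_n(WX\le y)-\prod_kP_n\big((WX)_k\le y_k\big)\Big|$$
over invertible matrices with rows of unit length. The criterion is semialgebraic and takes finitely many values, so a measurable minimizer exists.

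**Step 2.** Put $y_s=\tilde W(X_{2s}-X_{2s-1})$ for $s\le n/2$, and
$$\omega_j(y)=\operatorname{sign}(y_j)\,(2|y_j|-\|y\|_\infty)_+ .$$
Let $a_{jj}=1$, and for $i\neq j$ let $a_{ij}$ be the root of the monotone equation
$$\sum_s\omega_j(y_s)\tanh(y_{si}-a\,y_{sj})=0. \tag{4}$$
Set $\check W=(a_{ij})^{-1}\tilde W$ and $Y_t=\check WX_t$. Define $\hat N_j$ and $\hat z_{tj}$ from the $Y_t$ as $N_j$ and $z_{tj}$ were defined from the $U_t$.

**Step 3.** Let $T=n^{1/8}$, $\chi(u)=(1-|u|/T)_+$, and
$$\hat\eta=\frac1T+\frac1n\sum_{t,i}\{1-\chi(Y_{ti})\},\qquad \lambda=\lceil\log\log(3+1/\hat\eta)\rceil .$$
Let $k_\lambda$ be the logistic density with scale $1/\lambda$. Generate standard logistic variables independently of each other and of the data, and divide them by $\lambda$ to obtain $\zeta_1,\dots,\zeta_n$. Put
$$\hat g_i(u)=T^{-2}+\frac1n\sum_t\chi(Y_{ti})k_\lambda(u-Y_{ti}),\qquad \hat I_i=\frac1n\sum_t\Big(\frac{\hat g_i'}{\hat g_i}(Y_{ti}+\zeta_t)\Big)^2 .$$
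For $i\ne j$, let $\hat\tau_{ij}$ be the value of $\mu$ at the law on $[-\lambda,\lambda]$ with density proportional to
$$\tau\mapsto\prod_t\hat g_i(Y_{ti}+\zeta_t-\tau\hat z_{tj}). \tag{5}$$
Finally, set $\hat r_{ii}=0$ and
$$\hat b_{ij}=\frac{n}{\hat N_i\hat N_j\hat I_i},\qquad \hat r_{ij}=\frac{\hat\tau_{ij}-\hat b_{ij}\hat\tau_{ji}}{\hat N_j(1-\hat b_{ij}\hat b_{ji})}. \tag{6}$$
The estimators $\hat\beta_i^{\mathrm T}$ are the rows of $(\mathrm{Id}-(\hat r_{ij}))\check W$, scaled to unit length, and $\hat B=(\hat\beta_1,\dots,\hat\beta_d)$. If an operation is undefined we keep $\tilde W$; the proofs show that this has probability tending to zero.

*Remark 1.* Several ingredients are borrowed. Step 1 uses the independence statistic of Blum *et al.* (1961). Adaptive Pitman-type estimators were constructed for explosive autoregression by Koul and Pflug (1990). That heavy-tailed regressors speed up M-estimators is known from Davis *et al.* (1992), and adaptation by slow smoothing goes back to Stone (1975). The pairwise system behind (6) is familiar in ICA; see Amari and Cardoso (1997).

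*Remark 2.* The tuning constants are chosen for ease of proof, and Step 1 is a non-convex problem. We make no claim of computational efficiency. Any estimator satisfying Lemma 1 below can replace Step 1.

## 3. Rate and asymptotic minimaxity of the estimators $\hat\beta_j$

We need only the following assumption.

**Condition 1.** *No source is almost surely constant, and at most one source is Gaussian.*

Let $\sigma_j^2\in(0,\infty]$ be the variance of source $j$. Let $I_j=\int p_j'^2/p_j$ if it has an absolutely continuous density, and $I_j=\infty$ otherwise. When $I_j<\infty$, write $\varphi_j=p_j'/p_j$. With the convention $1/\infty=0$, define
$$\gamma_{ij}=\frac1{I_i\sigma_j^2},\qquad f_{ij}(u)=\gamma_{ij}\,\varphi_i(u_i)(u_j-\mathrm EU_{1j}),$$
where $f_{ij}=0$ if $\gamma_{ij}=0$. Since $I_j\sigma_j^2\ge1$, with equality only for Gaussian laws, Condition 1 gives $\gamma_{ij}\gamma_{ji}<1$.

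For the minimax statement we fix $B$ and the source laws. Let $\mathcal N_n(K)$ be the set of distributions obtained on replacing (1) by
$$U_t=B_n^{\mathrm T}X_t-m_n,\qquad \|B_n-B\|+\|m_n\|\le Kn^{-1/2}.$$
The errors are then $e_{ij}=G_{ij}/G_{ii}$, where $G=\hat B^{\mathrm T}(B_n^{\mathrm T})^{-1}$, with $e_{ij}=\infty$ if $G_{ii}=0$. The columns of $\hat B$ are ordered and signed so as to be closest to those of $B$. All $O_p$ and $o_p$ statements in this section hold along every sequence of distributions in $\mathcal N_n(K)$, for every $K$.

**Theorem 1.** *Assume Condition 1, and let $i\ne j$.*

(i) $N_je_{ij}=O_p(1)$.

(ii) *If $I_i<\infty$ and $\gamma_{ij}\gamma_{ji}=0$, in particular if $I_i<\infty$ and $\sigma_j=\infty$, then*
$$N_je_{ij}=\mu(\Pi_{ij})+o_p(1).$$

(iii) *In all cases,*
$$\sqrt n\,e_{ij}=\frac1{\sqrt n}\sum_{t=1}^n\frac{f_{ij}(U_t)-\gamma_{ij}f_{ji}(U_t)}{1-\gamma_{ij}\gamma_{ji}}+o_p(1)\ \xrightarrow{d}\ N\Big(0,\frac{\gamma_{ij}}{1-\gamma_{ij}\gamma_{ji}}\Big).$$

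Part (i) gives $\|\hat\beta_i-\beta_i\|=O_p(\max_{j\ne i}N_j^{-1})$ in model (1), which is always $O_p(n^{-1/2})$. If $\mathrm P(|U_{1j}|>u)\sim Cu^{-\alpha}$ with $0<\alpha<2$, then $N_j$ is of exact order $n^{1/\alpha}$ in probability. For Cauchy sources, for instance, the directions are estimated at rate $1/n$.

For any sequence of estimators $\bar B$, with errors $\bar e_{ij}$, define the local asymptotic risk
$$\mathcal R_{ij}(\bar B)=\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal N_n(K)}\mathrm E\,\ell_K(N_j\bar e_{ij}),\qquad \ell_K=\min(\ell,K).$$

**Theorem 2.** *Assume Condition 1, and let $I_i<\infty$ or $\sigma_j<\infty$. Then*
$$\mathcal R_{ij}(\hat B)\le\mathcal R_{ij}(\bar B)$$
*for every sequence $\bar B$, including those that depend on $B$ and on the source laws. If $I_i<\infty$, then $\mathcal R_{ij}(\hat B)>0$, so the rate $1/N_j$ cannot be improved. The same statements hold along every subsequence of sample sizes.*

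When $I_i=\infty$, rates faster than $1/N_j$ can occur, as for the atomic sources considered by Jha *et al.* (2026). We do not determine those rates, and we claim no optimality when $I_i=\sigma_j=\infty$.

The proofs rest on five lemmas, all under Condition 1. We write $U_{\cdot j}$ and $z_{\cdot j}$ for vectors in $\mathbb R^n$. A sequence of random probability measures is called tight if a draw from it is $O_p(1)$.

**Lemma 1.** *After a signed permutation of the rows, $\tilde W(B_n^{\mathrm T})^{-1}=\mathrm{Id}+O_p(n^{-1/2})$.*

There are finitely many signed permutations, and each is absorbed by relabelling the sources and changing their signs. We therefore work on the event that it is the identity.

**Lemma 2.** *Let $\check G=\check W(B_n^{\mathrm T})^{-1}$. Then $\check G_{ii}=1+O_p(n^{-1/2})$ and*
$$\theta_{ij}:=N_j\check G_{ij}/\check G_{ii}=O_p(1),\qquad i\ne j.$$
*Moreover, $\|U_{\cdot j}\|=O_p(N_j)$ and $\sqrt n/N_j=1/\sigma_j+o_p(1)$. If $\sigma_j<\infty$ then $\max_t|z_{tj}|=o_p(1)$, and if $\sigma_j=\infty$ then $\sum_t|z_{tj}|=o_p(\sqrt n)$.*

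The proof of the next lemma shows that, with probability tending to one, $\lambda$ equals one of three deterministic sequences tending to infinity. We may thus treat $\lambda$ as deterministic. Fix $i\ne j$, put $V_t=U_{ti}+\zeta_t$, and let $g$ be the density of $V_t$, with Fisher information $I(g)$. Fisher information is convex and weakly lower semicontinuous (Huber 1981, Section 4.4), so $I(g)\le I_i$ and $I(g)\to I_i$. Define
$$\Psi=\log g,\qquad Z_\lambda(x)=\prod_t\frac{g(V_t+xz_{tj})}{g(V_t)},\qquad \kappa=\frac{\theta_{ji}}{N_j}\sum_t\Psi'(V_t)z_{ti}.$$
Let $\hat\Pi_{ij}$ be the law of $x=\theta_{ij}-\tau$ when $\tau$ is drawn from (5).

**Lemma 3.** *Uniformly on its support $|x-\theta_{ij}|\le\lambda$, the density of $\hat\Pi_{ij}$ is proportional to $Z_\lambda(x)\exp\{\kappa x+o_p(1)\}$. Also, $\hat I_i=I(g)+o_p(1)$ and $\hat N_j/N_j=1+O_p(n^{-1/2})$.*

**Lemma 4.** *Let $I_i<\infty$.*

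(a) *If $\delta\in\mathbb R^n$ is independent of $(U_{\cdot i},\zeta)$, $\|\delta\|=O_p(1)$ and $\max_t|\delta_t|=o_p(1)$, then*
$$\sum_t\log\frac{p_i(U_{ti}+\delta_t)}{p_i(U_{ti})}=\sum_t\varphi_i(U_{ti})\delta_t-\tfrac12I_i\|\delta\|^2+o_p(1).$$
*The sum $\sum_t\{\Psi(V_t+\delta_t)-\Psi(V_t)\}$ has the same expansion.*

(b) *$\Pi_{ij}$ is tight and $1/\int Z=O_p(1)$. If $x$ is drawn from $\Pi_{ij}$, then $\mu(\Pi_{ij})-x$ has the same law as $\mu(\Pi_{ij})$.*

(c) *For every $M$, $\int_{-M}^M|Z_\lambda-Z|=o_p(1)$. If $\sigma_j<\infty$, this remains true with $Z_\lambda(x)$ replaced by $\exp(x\Delta_{ij}-I_ix^2/2)$, where $\Delta_{ij}=\sum_t\varphi_i(U_{ti})z_{tj}$.*

(d) $\kappa=-\theta_{ji}/(\sigma_i\sigma_j)+o_p(1)$.

**Lemma 5.** *The measures $\hat\Pi_{ij}$ are tight. If $I_i=\infty$ and $\sigma_j<\infty$, a draw from $\hat\Pi_{ij}$ is $o_p(1)$.*

*Proof of Theorem 1.* Put $\hat x_{ij}=\mu(\hat\Pi_{ij})=\theta_{ij}-\hat\tau_{ij}$. The functional $\mu$ is bounded and uniformly continuous on weakly compact sets. Hence $\hat x_{ij}$ and $\hat\tau_{ij}$ are $O_p(1)$ by Lemmas 2 and 5. By Lemmas 2 and 3, $\hat b_{ij}\to b_{ij}=1/(I_i\sigma_i\sigma_j)$ in probability, and $b_{ij}b_{ji}=\gamma_{ij}\gamma_{ji}<1$. Thus $\hat r_{ij}=O_p(1/N_j)$.

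The diagonal entries of $(\mathrm{Id}-(\hat r_{ij}))\check G$ are $1+O_p(n^{-1/2})$, and its $(i,j)$ entry is
$$\check G_{ij}-\hat r_{ij}\check G_{jj}-\sum_{k\ne i,j}\hat r_{ik}\check G_{kj}.$$
The last sum is $O_p(n^{-1/2}/N_j)$. Therefore
$$N_je_{ij}=\theta_{ij}-\frac{\hat\tau_{ij}-b_{ij}\hat\tau_{ji}}{1-b_{ij}b_{ji}}+o_p(1), \tag{7}$$
which proves (i).

Let $I_i<\infty$. By tightness it suffices to compare the measures on bounded intervals, where Lemmas 3 and 4 apply and the normalizing integrals are bounded away from zero in probability. If $\sigma_i\sigma_j=\infty$, then $\kappa=o_p(1)$, so $\hat\Pi_{ij}-\Pi_{ij}\to0$ in total variation, in probability. Hence
$$\hat x_{ij}=\mu(\Pi_{ij})+o_p(1). \tag{8}$$
If $\sigma_j<\infty$, then $\Pi_{ij}$ and $\hat\Pi_{ij}$ are approximated in the same sense by the normal laws with variance $1/I_i$ and means $\Delta_{ij}/I_i$ and $(\Delta_{ij}+\kappa)/I_i$. With $x_{ij}=\Delta_{ij}/I_i$, this gives $\mu(\Pi_{ij})=x_{ij}+o_p(1)$ and
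$$\hat x_{ij}=x_{ij}-b_{ij}\theta_{ji}+o_p(1). \tag{9}$$
By Lemma 5, (9) also holds when $I_i=\infty$ and $\sigma_j<\infty$, with $x_{ij}=0$.

If $\sigma_i\sigma_j=\infty$, then $b_{ij}=b_{ji}=0$ and (7) reads $N_je_{ij}=\hat x_{ij}+o_p(1)$. If both variances are finite, we insert (9) for $(i,j)$ and for $(j,i)$ into (7). The terms in $\theta_{ij}$ and $\theta_{ji}$ cancel, leaving
$$N_je_{ij}=\frac{x_{ij}-b_{ij}x_{ji}}{1-b_{ij}b_{ji}}+o_p(1). \tag{10}$$
Part (ii) follows from (8) if $\sigma_i\sigma_j=\infty$. Otherwise its hypothesis forces $I_j=\infty$, and it follows from (10) with $x_{ji}=b_{ji}=0$.

If $\sigma_j=\infty$, part (iii) follows from (i). If $\sigma_j<\infty$, it follows from (9) and (10), since $x_{ij}/\sigma_j=n^{-1/2}\sum_tf_{ij}(U_t)+o_p(1)$. The variance is obtained from $\mathrm Ef_{ij}^2=\gamma_{ij}$ and $\mathrm Ef_{ij}f_{ji}=\gamma_{ij}\gamma_{ji}$. $\square$

*Proof of Theorem 2.* If $I_i=\infty$ and $\sigma_j<\infty$, then $\mathcal R_{ij}(\hat B)=0$ by Theorem 1(iii). So let $I_i<\infty$. The arguments below apply along any subsequence.

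*The case $\gamma_{ij}\gamma_{ji}=0$.* Write $\Pi=\Pi_{ij}$. Theorem 1(ii) and Lemma 4(b) give
$$\mathcal R_{ij}(\hat B)=\lim_K\limsup_n\mathrm E\int\ell_K(x-\mu(\Pi))\,\Pi(dx). \tag{11}$$
If this were zero, both $x-\mu(\Pi)$ and $\mu(\Pi)$ would be $o_p(1)$, and so would $x$. This is impossible, because $\mathrm E\int_{-\varepsilon}^{\varepsilon}Z\le2\varepsilon$ and $1/\int Z=O_p(1)$.

For the lower bound, replace $\beta_i$ by $\beta_i-a\beta_j$, and let $m_n$ have $i$th coordinate $m$ and other coordinates zero. The data are then equivalent to $U_{\cdot k}$, $k\ne i$, together with
$$U_{ti}+aU_{tj}+m=U_{ti}+\theta z_{tj}+m',\qquad \theta=aN_j,\quad m'=m+a\bar U_j .$$
If $\bar\beta_i\propto\beta_i+\alpha\beta_j+\cdots$, then $N_j\bar e_{ij}=\theta-\bar\theta$, where $\bar\theta=-N_j\alpha$ is a statistic.

Give $(a,m)$ the uniform prior on $[-H/\sqrt n,H/\sqrt n]^2$, and reveal $m'$ to the statistician. Given $m'$ and the $U_{\cdot k}$, $k\ne i$, the parameter $\theta$ is uniform on an interval. Its posterior, in the variable $x$ equal to the true value minus the candidate value, is therefore $\Pi$ conditioned on an interval. Let $\Omega$ be the event that this interval contains $[-M,M]$. It holds unless $(a,m)$ is within $M(1+|\bar U_j|)/N_j=O_p(n^{-1/2})$ of the boundary of the square. So for given $M$ and $\varepsilon$, we have $\mathrm P(\Omega)\ge1-\varepsilon$ when $H$ and $n$ are large. The Bayes risk for the loss $\ell_{K'}$ is at least
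$$\mathrm E\Big[\mathbb 1_\Omega\inf_u\int_{-M}^M\ell_{K'}(x-u)\,\Pi(dx)\Big]. \tag{12}$$

Fix $K$ and $\varepsilon$, and take a weakly compact set $\mathcal C$ with $\mathrm P(\Pi\in\mathcal C)\ge1-\varepsilon$ for all $n$. Choose successively $M_0$, $A\ge M_0$ and $M\ge M_0$ such that, for $\Pi\in\mathcal C$,
$$\Pi(|x|>M_0)\le\varepsilon,\quad |\mu(\Pi)|\le A,\quad \ell(A-M_0)\ge K,\quad (2A+K)\Pi(|x|>M)\le\varepsilon .$$
Put $K'=\ell(M+A)$. For $|u|>A$, the integral in (12) is at least $(1-\varepsilon)K$. For $|u|\le A$ the truncation is inactive. The minimizing property of $\mu$ and the bound $|\ell'|\le1$ then show that the integral is at least
$$\int_{-M}^M\ell(x-\mu(\Pi))\,\Pi(dx)-2A\,\Pi(|x|>M)\ \ge\ \int\ell_K(x-\mu(\Pi))\,\Pi(dx)-\varepsilon .$$
Thus (12) is at least the expectation in (11) minus $(3K+1)\varepsilon$. The prior is supported on $\mathcal N_n(2H)$, so letting $n\to\infty$, $\varepsilon\to0$ and $K\to\infty$ proves the claim.

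*The case $\gamma_{ij}\gamma_{ji}>0$.* Replace $\beta_i,\beta_j$ by $\beta_i+a\beta_j$ and $\beta_j+a'\beta_i$, where $(a,a')=(h,h')/\sqrt n$. Use the shifts $a\mathrm EU_{1j}$ and $a'\mathrm EU_{1i}$ in coordinates $i$ and $j$. The log-likelihood ratio relative to $h=h'=0$ is $n\log(1-aa')$ plus two sums of the form in Lemma 4(a). Under $h=h'=0$ it equals
$$\frac1{\sqrt n}\sum_t\Big(\frac{hf_{ij}(U_t)}{\gamma_{ij}}+\frac{h'f_{ji}(U_t)}{\gamma_{ji}}\Big)-\frac12\Big(\frac{h^2}{\gamma_{ij}}+2hh'+\frac{h'^2}{\gamma_{ji}}\Big)+o_p(1).$$
This submodel is locally asymptotically normal, and the inverse information for $h$ is $v=\gamma_{ij}/(1-\gamma_{ij}\gamma_{ji})$. With $\alpha$ as above, $\bar e_{ij}=(\alpha-a)/(1-\alpha a')$. Considering $|\alpha|\le1$ and $|\alpha|>1$ separately, we obtain
$$\ell_K(N_j\bar e_{ij})=\ell_K\big(\sigma_j(\sqrt n\alpha-h)\big)+o_p(1).$$
The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) bounds the local risk for a bowl-shaped loss below by that of the normal law with variance $v$. Hence $\mathcal R_{ij}(\bar B)\ge\mathrm E\,\ell(\sigma_jN(0,v))>0$. By Theorem 1(iii), this bound equals $\mathcal R_{ij}(\hat B)$. $\square$

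## 4. Asymptotics for the plug-in estimator of the density $p$

We return to a fixed density (2). As usual, $\Sigma(s_j,L_j)$ is the class of densities whose derivative of order $l_j$, the largest integer less than $s_j$, is Hölder with exponent $s_j-l_j$ and constant $L_j$. We insert our directions in the estimator of Samarov and Tsybakov (2004):
$$\hat p(x)=|\det\hat B|\prod_{j=1}^d\frac1{nh_j}\sum_{t=1}^n\mathcal K\Big(\frac{\hat\beta_j^{\mathrm T}(X_t-x)}{h_j}\Big).$$
Let $p^*(x)$ be the same expression computed with the true $B$.

**Condition 2.** *For each $j$, $p_j\in\Sigma(s_j,L_j)$ and $h_j\asymp n^{-1/(2s_j+1)}$. The kernel $\mathcal K$ is Lipschitz, is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\max_jl_j$.*

**Theorem 3.** *Assume Conditions 1 and 2, with $s=\min_js_j\ge1/2$. Then, for every $x$,*
$$\hat p(x)-p(x)=O_p(n^{-s/(2s+1)}).$$
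*If $s>1/2$, then moreover $\hat p(x)-p^*(x)=o_p(n^{-s/(2s+1)})$.*

The theorem concerns a fixed $p$. Uniformly over the Hölder class and all rotations, an additional logarithmic factor is unavoidable (Lepski and Rebelles 2020).

*Proof.* Fix $j$, and put $u=\beta_j^{\mathrm T}x$ and $h=h_j$. By Theorem 1(i) and Lemma 2,
$$\hat\beta_j^{\mathrm T}(X_t-x)=\Lambda(U_{tj}-u+\delta_t),\qquad \delta_t=\vartheta_jn^{-1/2}+\sum_{k\ne j}\vartheta_kz_{tk},$$
where $\sqrt n(\Lambda-1)$ and all the $\vartheta_k$ are $O_p(1)$. Condition on the other sources, and let these parameters range over $[-M,M]$. Then
$$|\delta_t|\le\bar\delta_t:=M\Big(n^{-1/2}+\sum_{k\ne j}|z_{tk}|\Big),\qquad \sum_t\bar\delta_t\le C\sqrt n.$$
Consider
$$F_t=\mathcal K\big(\Lambda(U_{tj}-u+\delta_t)/h\big)-\mathcal K\big((U_{tj}-u)/h\big).$$
The density $p_j$ is bounded and Hölder with exponent $r=\min(s_j,1)$. A change of variables gives $|\mathrm EF_t|\le Ch\bar\delta_t^{\,r}$, so $(nh)^{-1}\sum_t|\mathrm EF_t|\le Cn^{-r/2}$.

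Next write $\mathcal K$ as the difference of two monotone Lipschitz functions that are constant on each side of $[-1,1]$. This splits $F_t$ into two terms, each ranging over a VC-subgraph class with envelope
$$C\min(1,\bar\delta_t/h)\,\mathbb 1(|U_{tj}-u|\le2h+\bar\delta_t).$$
The second moments of these envelopes sum to at most $C\sum_t\bar\delta_t\le C\sqrt n$. By symmetrization and inequality (13) below, $\sum_t(F_t-\mathrm EF_t)=O_p(n^{1/4})$ uniformly in the parameters.

The $j$th factors of $\hat p$ and $p^*$ thus differ by $O_p(n^{-r/2}+n^{-3/4}h^{-1})$. This is $O_p(n^{-s_j/(2s_j+1)})$ for $s_j\ge1/2$, and is of smaller order for $s_j>1/2$. The determinants differ by $O_p(n^{-1/2})$. The usual bias and variance bounds for the factors of $p^*$ complete the proof. $\square$

## Appendix. Proofs of the lemmas

We use the following form of Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.7). For independent random signs $\epsilon_t$, fixed points $x_t$, and a VC-subgraph class $\mathcal F$ with envelope $F$,
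$$\mathrm E\sup_{f\in\mathcal F}\Big|\sum_t\epsilon_tf(x_t)\Big|\le C\Big(\sum_tF(x_t)^2\Big)^{1/2}, \tag{13}$$
where $C$ depends only on the VC index. In particular, this applies to a fixed weight times a bounded monotone function of an affine form.

### Proof of Lemma 1

In this proof $U$ is a generic source vector with coordinates $U_k$. Define
$$D(G)=\sup\Big|\mathrm E\prod_kf_k((GU)_k)-\prod_k\mathrm Ef_k((GU)_k)\Big|,$$
the supremum being over $f_k\in C_c^\infty(\mathbb R)$ with $\int|f_k'|\le1$. The function $D$ is lower semicontinuous and is unchanged by rescaling or permuting rows.

Intersections of $d$ half-spaces form a VC class. Hence $D_n$ is uniformly within $O_p(n^{-1/2})$ of its population version, which vanishes at the row-normalized $B_n^{\mathrm T}$. Writing $f_k(y)=-\int f_k'(s)\mathbb 1(y\le s)\,ds$, we deduce
$$D(\tilde W(B_n^{\mathrm T})^{-1})=O_p(n^{-1/2}). \tag{14}$$

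Suppose that $G$ has unit rows and $D(G)=0$, so that $GU$ has independent coordinates. By the Darmois–Skitovich theorem (Kagan *et al.* 1973, Theorem 3.1.1), a source that enters two independent linear forms is Gaussian. If the single Gaussian source entered two rows, their joint characteristic function would not factorize near the origin. So each column has at most one non-zero entry, and $G$ is a signed permutation.

We next show that $D(\mathrm{Id}+H)\ge c\|H\|$ for small $H$ with zero diagonal. Choose $\chi_k\in C_c^\infty$ with $\mathrm E\chi_k(U_k)=1$. For $i\ne j$ and $Y=(\mathrm{Id}+H)U$, put
$$\Phi(f_1,f_2)=\mathrm E\Big[f_1(Y_i)f_2(Y_j)\prod_{k\ne i,j}\chi_k(Y_k)\Big].$$
For $\|H\|\le1/2$ the integrand vanishes when $U$ is outside a fixed bounded set, so $\Phi$ is smooth in $H$. Comparison with the product of the marginal laws gives
$$\Phi(f_1,f_2)\Phi(\chi_i,\chi_j)-\Phi(f_1,\chi_j)\Phi(\chi_i,f_2)=O(D(\mathrm{Id}+H)).$$
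If $\mathrm Ef_1(U_i)=\mathrm Ef_2(U_j)=0$, expansion at $H=0$ yields
$$H_{ij}\,\mathrm Ef_1'(U_i)\,\mathrm E[U_jf_2(U_j)]+H_{ji}\,\mathrm E[U_if_1(U_i)]\,\mathrm Ef_2'(U_j)=O\big(D(\mathrm{Id}+H)+\|H\|^2\big). \tag{15}$$

Suppose that $a\mathrm Ef'(U_k)+b\mathrm E[U_kf(U_k)]=0$ for all centred $f\in C_c^\infty$, with $(a,b)\ne0$. Then the law $\nu$ of $U_k$ satisfies $a\nu'=(bu-c)\nu$ as a distribution, for some $c$. For a non-degenerate probability law this forces $ab\ne0$ and $\nu$ Gaussian, which is Stein's characterization.

One of the two sources, say $U_i$, is non-Gaussian. So $(\mathrm Ef_1'(U_i),\mathrm E[U_if_1(U_i)])$ can be made equal to $(1,0)$ or to $(0,1)$. Each of the two functionals of $f_2$ in (15) can be made non-zero. Thus (15) bounds both $H_{ij}$ and $H_{ji}$, and the local inequality follows.

By compactness and (14), after a signed permutation and rescaling of rows, $\tilde W(B_n^{\mathrm T})^{-1}=\mathrm{Id}+O_p(n^{-1/2})$. The scale factors are $1+O_p(n^{-1/2})$, since $\tilde W$ and $B^{\mathrm T}$ have unit rows. $\square$

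### Proof of Lemma 2

The vectors $\xi_s=U_{2s}-U_{2s-1}$ have independent symmetric coordinates. Fix $j$ and put $R^2=\sum_s\xi_{sj}^2$. Then $R^2/n\to\sigma_j^2$ in probability, and $R^2\le2N_j^2\le2\|U_{\cdot j}\|^2$.

*Comparison of norms.* Call an observation exposed if it is unpaired, or if its partner $t'$ has $|U_{t'j}|>L$. Given the unordered sample, the pairing is uniformly random. Each observation is therefore exposed with conditional probability at most $(1+\#\{t:|U_{tj}|>L\})/(n-1)$. By Markov's inequality, for large $L$ and $n$ the exposed observations carry at most half of $\|U_{\cdot j}\|^2$ with probability close to one. In that case $\|U_{\cdot j}\|^2/2\le4R^2+2nL^2$. Hence $\|U_{\cdot j}\|=O_p(R)$.

The assertions on $N_j$ and $z_{tj}$ now follow from the law of large numbers and the inequality
$$\sum_t|U_{tj}|\le nL+(\#\{t:|U_{tj}|>L\})^{1/2}\|U_{\cdot j}\|. \tag{16}$$

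*The root of (4).* Let $G=\tilde W(B_n^{\mathrm T})^{-1}$, so that $y_s=G\xi_s$. We claim that
$$a_{ij}=G_{ij}/G_{jj}+O_p(1/R). \tag{17}$$
Define $v$ by $v_k=G_{ik}-G_{ij}G_{jk}/G_{jj}$, and note that $v_j=0$. The left side of (4) at $a=G_{ij}/G_{jj}-\theta/R$, divided by $R$, is the increasing function
$$F(\theta)=R^{-1}\sum_s\omega_j(y_s)\tanh(v^{\mathrm T}\xi_s+\theta y_{sj}/R).$$
We show that $F(2M)>0$ with probability close to one when $M$ and $n$ are large. The same argument with $-v$ in place of $v$ gives $F(-2M)<0$.

Write $\xi_{sj}=\epsilon_s|\xi_{sj}|$ with independent random signs, $w_s=|\xi_{sj}|/R$ and $u_s=|\omega_j(\xi_s)|/R\le w_s$. With probability tending to one, $\|v\|_1\le2$, and every $s$ with $\omega_j(y_s)\ne0$ or $\omega_j(\xi_s)\ne0$ satisfies $\|\xi_s\|_\infty\le3|\xi_{sj}|$ and $y_{sj}/\xi_{sj}\ge1/2$. Since $\omega_j$ is Lipschitz,
$$F(2M)\ge\sum_su_s\tanh(\epsilon_sv^{\mathrm T}\xi_s+Mw_s)-O_p(n^{-1/2})\sum_sw_s, \tag{18}$$
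where the $O_p$ term does not depend on $M$.

Split each summand into its even and odd parts in $\epsilon_s$. For any set $S$ determined by the $|\xi_{sj}|$, inequality (13) bounds the conditional mean of $\sup_v|\sum_S(\text{odd parts})|$ by $C(\sum_Sw_s^2)^{1/2}$, the supremum being over $v$ with $v_j=0$. All even parts are non-negative. Call $s$ tame if $\max_{k\ne j}|\xi_{sk}|\le L$. If $s$ is tame and $Mw_s\le2L+1$, its even part is at least $c_LMu_sw_s$, where $c_L=\cosh^{-2}(4L+1)$.

Let $\sigma_j<\infty$, and take $L=1$. Then $\max_sw_s=o_p(1)$. The sum of $u_sw_s$ over tame $s$ has a positive limit, because 0 belongs to the support of every $\xi_{sk}$. So $F(2M)\ge cM-O_p(1)$ with probability tending to one, where the $O_p(1)$ bound is uniform in $M$. This suffices.

Let $\sigma_j=\infty$. The last term of (18) is $o_p(1)$, by the analogue of (16). Choose $L$ so that each $s$ is tame with probability at least $1-\varepsilon$. Put $S_1=\{s:Mw_s>2L+1\}$, let $S_0$ be its complement, and put $q=\sum_{S_0}w_s^2$. By Markov's inequality, the following hold together with conditional probability at least $1-9\varepsilon$:

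- the non-tame indices carry at most a quarter of $\sum_{S_1}w_s$;
- they carry at most a quarter of $\sum_{S_0}w_s^2$;
- the odd parts over $S_0$ sum to at least $-C\sqrt q/\varepsilon$.

A tame index with $|\xi_{sj}|\ge L$ has $u_s=w_s$. Since $R\to\infty$, this covers all tame indices in $S_1$ with probability tending to one. Each of them contributes at least $w_s\tanh1\ge3w_s/4$. The total contribution of $S_1$ is thus at least $(9/16-1/4)\sum_{S_1}w_s\ge(1-q)/4$. Consequently,
$$F(2M)\ge\frac{1-q}4+c_LM\Big(\frac{3q}4-\frac{nL^2}{R^2}\Big)-\frac{C\sqrt q}\varepsilon-o_p(1).$$
For large $M$ this is at least $1/8-o_p(1)$, whatever the value of $q\in[0,1]$. This proves (17).

Finally, let $G^0=\operatorname{diag}(G_{jj})$. By (17), $(a_{ij})=G(G^0)^{-1}+H$, where column $j$ of $H$ is $O_p(1/N_j)$. Then $\check G=G^0-(a_{ij})^{-1}HG^0$, and column $j$ of the last term is again $O_p(1/N_j)$. $\square$

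### Proof of Lemma 3

Put $\Lambda=\check G_{ii}$ and $z_t=z_{tj}$. By Lemma 2,
$$Y_{ti}/\Lambda=U_{ti}+\sum_{k\ne i}\theta_{ik}z_{tk}+c_n,\qquad c_n=O_p(n^{-1/2}). \tag{19}$$
Applied to each coordinate, this gives the assertion on $\hat N_j$. It also gives $\hat\eta=\eta+O_p(n^{-1/2})$, where
$$\eta=T^{-1}+\sum_k\mathrm E\min(1,|U_{1k}|/T)\to0 .$$
Since $\eta\ge n^{-1/8}$, we have $\hat\eta/\eta\to1$ in probability. So $\lambda$ is within one of $\lceil\log\log(3+1/\eta)\rceil$ with probability tending to one, as claimed in Section 3. Call a quantity *negligible* if it is $O_p(e^{C\lambda^2}\eta^{1/2})$ for some $C$. Such a quantity is $o_p(1)$, even after multiplication by a power of $\lambda$.

*The density estimate.* Put $\tilde g(u)=\hat g_i(\Lambda u)$ and $g^\circ(u)=T^{-2}+\mathrm E[\chi(U_{1i})k_\lambda(u-U_{1i})]$, and let $\tilde\Psi,\Psi^\circ$ be their logarithms. Since $|k_\lambda^{(r)}|\le C\lambda^rk_\lambda$, the derivatives of order $r=1,2,3$ of $\tilde\Psi$, $\Psi^\circ$ and $\Psi$ are bounded by $C\lambda^r$.

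For $r\le2$ we have $\|\tilde g^{(r)}-g^{\circ(r)}\|_\infty=O_p(\lambda^Cn^{-1/2})$. Indeed, the summands of $\tilde g^{(r)}$ are $\Lambda^r\chi(\Lambda y)k_\lambda^{(r)}(\Lambda(u-y))$ at $y=Y_{ti}/\Lambda$. Their Lipschitz constants in $\Lambda\in[1/2,2]$ and in $y$, and their total variation in $y$, are at most $C\lambda^C$. We can thus replace $\Lambda$ by 1, then $y$ by $U_{ti}$ using (19), and then the empirical distribution function by the true one.

Both $\tilde g$ and $g^\circ$ are at least $T^{-2}$. For $|u|>4T$, both $|\tilde\Psi''(u)|$ and $|\Psi^{\circ\prime\prime}(u)|$ are at most $C\lambda^CT^2e^{-|u|/4}$. Therefore
$$\max_{r=1,2}\|\tilde\Psi^{(r)}-\Psi^{\circ(r)}\|_\infty+\int|\tilde\Psi''-\Psi^{\circ\prime\prime}|=O_p(\lambda^CT^3n^{-1/2})=O_p(\lambda^C\eta). \tag{20}$$

Next let $q(u)=T^{-2}+\mathrm E[(1-\chi(U_{1i}))k_\lambda(u-U_{1i})]$ and $Q=\min(1,q/g)$. From $|g^{\circ(r)}-g^{(r)}|\le C\lambda^rq$ we obtain $|\Psi^{\circ(r)}-\Psi^{(r)}|\le C\lambda^rQ$ for $r=1,2$. Also $Q(u+s)\le e^{2\lambda|s|}Q(u)$, and
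$$\mathrm EQ(V_1)\le\mathrm P(|V_1|>2T)+\int_{-2T}^{2T}q\le C\eta .$$
Put $f=\tilde\Psi'-\Psi'$ and $Q_t=Q(V_t)+\eta$. Uniformly in $t$ and $|s|\le2\lambda$,
$$|f(V_t+s)|+|f'(V_t+s)|\le O_p(e^{C\lambda^2})\,Q_t. \tag{21}$$

The $z_t$ are exchangeable, sum to zero, and have $\mathrm Ez_t^2\le1/n$. Hence $n^{-1}\sum Q_t^2$, $\sum z_t^2Q_t$ and $\sum z_t^2Q_t^2$ are $O_p(\eta)$. For the same reason, every vector $a$ independent of $U_{\cdot j}$ satisfies
$$\Big|\sum_ta_tz_t\Big|+\sum_t|a_t|z_t^2=O_p(n^{-1/2}\|a\|),\qquad \sum_ta_t^2|z_t|=O_p(n^{-1/2}\|a\|^2). \tag{22}$$

*The likelihood.* With $x=\theta_{ij}-\tau$, relation (19) for coordinates $i$ and $j$ gives
$$(Y_{ti}+\zeta_t-\tau\hat z_{tj})/\Lambda=V_t+xz_t+\delta_t-\tau w_t .$$
Here $\delta$ is a linear combination, with $O_p(1)$ coefficients, of $z_{\cdot k}$ for $k\ne i,j$, of $n^{-1/2}(1,\dots,1)$ and of $n^{-1/2}\zeta$. These vectors have norm $O_p(1)$ and, jointly with the $V_t$, are independent of $U_{\cdot j}$. Furthermore,
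$$w=\{\theta_{ji}/N_j+O_p(n^{-1})\}z_{\cdot i}+\sum_{k\ne i}O_p(n^{-1/2})z_{\cdot k},\qquad \|w\|=O_p(n^{-1/2}).$$
The derivative in $x$ of the logarithm of (5) is
$$\sum_t\tilde\Psi'(V_t+xz_t+\delta_t-\tau w_t)(z_t+w_t). \tag{23}$$
We evaluate it uniformly in $|\tau|\le\lambda$, and may assume that $|x|\le2\lambda$.

In the part of (23) multiplying $w_t$, replace the argument by $V_t$ and then $\tilde\Psi'$ by $\Psi'$. Both errors are negligible by the Cauchy–Schwarz inequality and (21). For $k\ne i$, the analogue of (22) gives $\sum_t\Psi'(V_t)z_{tk}=O_p(\lambda)$. This part therefore equals $\kappa$ up to a negligible term.

In the part multiplying $z_t$, dropping $\tau w_t$ costs $O(\lambda^3\|w\|)$. Taylor's formula leaves
$$\sum_t\tilde\Psi'(V_t+xz_t)z_t+\sum_t(\Psi''+f')(V_t)\delta_tz_t+O(\lambda^4)\sum_t(|z_t|\delta_t^2+z_t^2|\delta_t|).$$
The remainder and the term in $\Psi''$ are negligible by (22), applied to each vector composing $\delta$. The term in $f'$ is negligible by (21) and the Cauchy–Schwarz inequality.

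It remains to replace $\tilde\Psi'$ by $\Psi'$ in the first sum. By (21), $\sum_t\{f(V_t+xz_t)-f(V_t)\}z_t$ is negligible. By (22), so is $\sum_t(\Psi^{\circ\prime}-\Psi')(V_t)z_t$. Finally, since $\sum_tz_t=0$,
$$\Big|\sum_t(\tilde\Psi'-\Psi^{\circ\prime})(V_t)z_t\Big|\le\sup_u\Big|\sum_tz_t\{\mathbb 1(V_t\le u)-\mathrm P(V_1\le u)\}\Big|\int|\tilde\Psi''-\Psi^{\circ\prime\prime}| .$$
The supremum is $O_p(1)$ by symmetrization and (13), and (20) applies to the integral.

Thus (23) equals $(\log Z_\lambda)'(x)+\kappa$ up to a negligible term, and integration proves the first assertion. By (19) and (21), the root mean square of $(\hat g_i'/\hat g_i)(Y_{ti}+\zeta_t)-\Psi'(V_t)$ is also negligible. Since $n^{-1}\sum_t\Psi'(V_t)^2=I(g)+O_p(\lambda^2n^{-1/2})$, the assertion on $\hat I_i$ follows. $\square$

### Two facts on Pitman posteriors

Let a random vector $\Xi$ have Lebesgue density $f$, and let $v\ne0$ be fixed. Given $\Xi$, draw $x$ from the density proportional to $f(\Xi+xv)$. Then $\Xi$ and $\Xi+xv$ are conditionally independent and identically distributed given the projection of $\Xi$ on $v^\perp$. In particular,
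$$(\Xi,\ \Xi+xv)\quad\text{is an exchangeable pair.} \tag{24}$$

Suppose next that $\Xi$ has independent coordinates with a common law from a tight family, and that $1/2\le\|v\|^2\le1$. Then, uniformly in the law, the dimension and $v$, any random variable $x$ satisfies
$$\Xi+xv\overset d=\Xi\quad\Longrightarrow\quad x=O_p(1). \tag{25}$$
To prove this, choose $L$ with $\mathrm P(|\Xi_1|>L)\le\varepsilon$. If some $|v_t|>1/M$, then $|x|\le2LM$ with probability at least $1-2\varepsilon$.

Otherwise consider $F(\Xi)=\sum_tv_t\tanh\Xi_t$, which has variance at most one. With probability at least $1-2\varepsilon$, we have $|F(\Xi+xv)-F(\Xi)|\le2\varepsilon^{-1/2}$. By monotonicity, $|x|\ge M$ makes this difference at least
$$M\cosh^{-2}(L+1)\sum_tv_t^2\,\mathbb 1(|\Xi_t|\le L).$$
The last sum is at least $1/4$ with probability at least $1-2\varepsilon$. Taking $M$ large proves (25).

### Proof of Lemma 4

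(a) We have $\Psi'(V_t)=\mathrm E[\varphi_i(U_{ti})\mid V_t]$. So the variables $\Psi'(V_t)^2$ are uniformly integrable, and
$$\mathrm E\{\Psi'(V_t)-\varphi_i(U_{ti})\}^2=I_i-I(g)\to0. \tag{26}$$
Also $(\sqrt g)'\to(\sqrt{p_i})'$ in $L^2$, since there is weak convergence together with convergence of norms. Consequently,
$$\|\sqrt{g(\cdot+s)}-\sqrt g-s(\sqrt g)'\|_2=o(s)$$
uniformly in $\lambda$. We now argue as in Le Cam's second lemma (Hájek and Šidák 1967, Chapter VI). For $a_t=\{g(V_t+\delta_t)/g(V_t)\}^{1/2}-1$, these facts give $\max_t|a_t|=o_p(1)$ and
$$2\sum_ta_t=\sum_t\varphi_i(U_{ti})\delta_t-\tfrac14I_i\|\delta\|^2+o_p(1),\qquad \sum_ta_t^2=\tfrac14I_i\|\delta\|^2+o_p(1).$$
Expanding $2\sum_t\log(1+a_t)$ proves the claim for $g$. The proof for $p_i$ is the same.

(b) Condition on $U_{\cdot j}$. Tightness follows from (24) and (25). The identity in law follows from (24), since replacing $\Xi$ by $\Xi+xv$ shifts the posterior by $-x$. The Hellinger bound for product measures gives
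$$\mathrm E(\sqrt{Z(x)}-1)^2\le I_ix^2/4,$$
so $\mathrm P(Z(x)<1/4)\le I_ix^2$. Integrating over $|x|\le\varepsilon$ and using Markov's inequality, we obtain $\mathrm P(\int_{-\varepsilon}^{\varepsilon} Z<\varepsilon/4)\le I_i\varepsilon^2$. Hence $1/\int Z=O_p(1)$. Tightness and $\mathrm EZ(x)\le1$ also give $\int Z=O_p(1)$. All these arguments apply to $Z_\lambda$ as well.

(c) Fix $x$ and $\varepsilon$. At most $\varepsilon^{-2}$ indices have $|z_{tj}|>\varepsilon$. The density $p_i$ is bounded and uniformly continuous, so $\sup_s|g(V_t+s)-p_i(U_{ti}+s)|=o_p(1)$. Since $p_i(U_{ti})>0$ almost surely, the products over these indices in $Z_\lambda(x)$ and $Z(x)$ differ by $o_p(1)$. This remains true for $\varepsilon=\varepsilon_n\to0$ sufficiently slowly. Both products have mean at most one. Part (a) handles the other indices, and hence $Z_\lambda(x)-Z(x)=o_p(1)$.

By Fubini's theorem, $\int_{-M}^M|\min(Z_\lambda,K)-\min(Z,K)|=o_p(1)$ for every $K$. To remove the truncation, note that by (24) the pair $(x,Z(x))$ has the law of $(-x,1/Z(x))$ when $x$ is drawn from $\Pi_{ij}$. Therefore
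$$\mathrm E\,\Pi_{ij}\{|x|\le M,\ Z(x)>K\}=\mathrm E\,\Pi_{ij}\{|x|\le M,\ Z(x)<1/K\}\le\mathrm E\min\Big(1,\frac{2M}{K\int Z}\Big).$$
By the bounds on $\int Z$, it follows that $\int_{-M}^MZ\,\mathbb 1(Z>K)\to0$ in probability as $K\to\infty$, uniformly in $n$. The same holds for $Z_\lambda$, which proves the first claim. If $\sigma_j<\infty$, part (a) applies to all indices, and the same truncation argument proves the second.

(d) By (26) and the Cauchy–Schwarz inequality, we may replace $\Psi'(V_t)$ by $\varphi_i(U_{ti})$ in $\kappa$. It remains to see that $n^{-1/2}\sum_t\varphi_i(U_{ti})z_{ti}\to-1/\sigma_i$ in probability. For $\sigma_i<\infty$, use the law of large numbers and $\int up_i'(u)\,du=-1$. For $\sigma_i=\infty$, the absolute value is at most
$$Kn^{-1/2}\sum_t|z_{ti}|+\Big(n^{-1}\sum_t\varphi_i(U_{ti})^2\,\mathbb 1(|\varphi_i(U_{ti})|>K)\Big)^{1/2}.$$
Apply Lemma 2 and let $K\to\infty$. $\square$

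### Proof of Lemma 5

Put $A=\{t:|z_{tj}|\le n^{-1/4}\}$, $q=\sum_Az_{tj}^2$ and $J=qI(g)$. At most $\sqrt n$ indices lie outside $A$. Source $j$ gives positive mass to two half-lines at positive distance from each other, so $qN_j^2\ge cn$ with probability tending to one. By the Cauchy–Schwarz inequality,
$$\kappa=O_p(\sqrt{nI(g)}/N_j)=O_p(\sqrt J).$$
Since $\mathrm E\Psi'(V_t)=0$ and $\mathrm E\Psi''(V_t)=-I(g)$, Taylor's formula gives, uniformly in $|x|\le2\lambda$,
$$\kappa x+\sum_{t\in A}\{\Psi(V_t+xz_{tj})-\Psi(V_t)\}=xS-\tfrac12Jx^2+O_p(\lambda^6n^{-1/4}),$$
where $S=\kappa+\sum_A\Psi'(V_t)z_{tj}=O_p(\sqrt J)$. For real $s$, let
$$\Pi^s(dx)\propto\exp(xs-Jx^2/2)\prod_{t\notin A}g(V_t+xz_{tj})\,dx .$$
By Lemma 3, up to a uniform factor $1+o_p(1)$, the measure $\hat\Pi_{ij}$ is $\Pi^S$ conditioned on $|x-\theta_{ij}|\le\lambda$. This interval contains any fixed bounded set with probability tending to one. It is therefore enough to prove the lemma for $\Pi^S$.

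Condition on $U_{\cdot j}$, and let $S'\sim N(0,J)$ be independent of the $V_t$. Then $\Pi^{S'}$ is the Pitman posterior for
$$\Xi=(-S'/\sqrt J,\ (V_t)_{t\notin A}),\qquad v=(\sqrt J,\ (z_{tj})_{t\notin A}).$$
By (24) for the first coordinate, a draw $x$ from $\Pi^{S'}$ satisfies $\sqrt J\,x=O_p(1)$. Since $I(g)$ is bounded away from zero, this gives $x=O_p(1)$ when $q\ge1/2$. When $q<1/2$, the same conclusion follows from (25) for the other coordinates.

The family $\Pi^s$ has monotone likelihood ratio, so it increases stochastically with $s$. For every $K$ and $u$, conditionally on $U_{\cdot j}$,
$$\mathrm E\big[\Pi^S(x>u)\,\mathbb 1(S\le K\sqrt J)\big]\le\mathrm E\,\Pi^{K\sqrt J}(x>u)\le\frac{\mathrm E\,\Pi^{S'}(x>u)}{\mathrm P(N(0,1)\ge K)} .$$
The left tail is treated in the same way. Since $S=O_p(\sqrt J)$, a draw from $\Pi^S$ also satisfies $x=O_p(1)$ and $\sqrt J\,x=O_p(1)$. If $\sigma_j<\infty$ and $I_i=\infty$, then $q\to1$ and $J\to\infty$ in probability, so $x=o_p(1)$. $\square$
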